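\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fh}[1]{\widehat f^{(#1)}}
\newcommand{\PX}{P_{\bm X}}
\newcommand{\sig}{\overline\sigma}

\begin{document}
\title{\bf Capped Targeted Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some values of the predictors matter more than others, regression procedures should be compared under a weighted $L_2$ loss. The targeted cross-validation (TCV) of Zhang, Ding and Yang is known to identify the best of a bounded number of candidates if the test set is large relative to the supremum of the weight. We determine exactly when such identification from a test set can be guaranteed, for any integrable weight and any number $m$ of candidates. The necessary and sufficient conditions involve $\log m$ and the quantiles of the weight under the target distribution. One rule, the capped TCV, is consistent whenever they hold. It does not need to know the design, the noise level, the convergence rates or the separation of the candidates.

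Behind this result is a finite-sample oracle inequality that requires only square-integrable estimation errors. We prove a matching lower bound for every weight and every envelope of these errors. We also show that the original TCV can fail where the capped one succeeds, and we find how its test size must grow with $m$: the factor is $\sqrt m$ when the $L_4$ and $L_2$ losses are comparable.
\end{abstract}

\section{Introduction}

Cross-validation (CV) is often used to decide which of several regression procedures performs best \citep{stone,geisser}. Whether the decision is correct with probability tending to one depends on how the data are split. This was shown by \cite{shao} for linear models, and by \cite{yang} and \cite{zy} for general procedures. A recent account is \cite{lei}.

\cite{zdy}, hereafter ZDY, extended this theory to an $L_2$ loss with a weight $W_n$. Their main theorem states that the targeted CV (TCV), with test size $n_2$, selects the best of a bounded number of candidates consistently if
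\begin{equation}\label{eq:old}
\frac{n_2c_n^2}{S_{W_n}M_n^4}\to\infty
\quad\text{and}\quad
\frac{n_2c_n^2q_n^2}{S_{W_n}}\to\infty .
\end{equation}
Here $S_{W_n}$ is the essential supremum of the weight, $c_n$ is the relative margin of the best candidate, $q_n$ bounds the losses of the others from below, and $M_n$ bounds the ratio of $L_4$ to $L_2$ loss. They left open the case of a growing list of candidates.

Two other lines of work are related. The first treats many candidates, mostly through oracle inequalities \citep{tsybakov,vdv}. The closest to us is \cite{kll}, who select by a minimax of pairwise medians of means, a relative of the tournaments of \cite{lm}. For the unweighted loss and $m$ candidates lying in a linear space with equivalent $L_4$ and $L_2$ norms, they obtain a remainder of order $(\log m)/n$. Recently, \cite{zxy} gave oracle inequalities for growing lists under covariate perturbations, assuming sub-Gaussian noise and sup-norm bounds.

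The second line treats large weights. Weighted validation is also used under covariate shift \citep{skm}, and truncation of importance weights is classical. The level may be deterministic \citep{ionides,mpw}, an order statistic \citep{bottou}, or chosen by balancing \citep{orenstein}. \cite{wad} and \cite{mzjw} found minimax rates for estimating one weighted mean in off-policy evaluation. \cite{cd} showed that the sample size needed in importance sampling is governed by the typical size of the weight under the target distribution.

In this work, we replace \eqref{eq:old} by conditions that are necessary and sufficient. The weight may be unbounded, the list may grow at any speed, and the fourth moment may be replaced by any moment of order $r\in(2,4]$. For bounded $m$ and $r=4$, the new conditions follow from \eqref{eq:old}, and they can be weaker by a power of $n$. They are attained by a modification of the TCV that takes its medians and its minimax step from \cite{kll}. The new ingredient is a cap on the weights, chosen for each pair of candidates from their disagreement on the most heavily weighted test points. Up to a constant, this cap achieves the error bound of the best truncation, although the best truncation depends on the unknown estimation errors.

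Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:weight} explains why the supremum of the weight should be replaced. Section~\ref{sec:main} contains the method and the results. Section~\ref{sec:end} discusses their limits. The proofs are in the appendixes.

\section{Problem}\label{sec:problem}

We use the triangular array setting of ZDY. For each $n$, we observe $n$ i.i.d.\ pairs with
$Y_i=f(\bm X_i)+\varepsilon_i$, where $\bm X_i\sim \PX$ on a Euclidean space and $E(\varepsilon_i\mid\bm X_i)=0$. The dimension, $\PX$, $f$ and the error distribution may depend on $n$. The weight $W_n\ge0$ is a given function with $\int W_n\,d\PX=1$. It need not be bounded. Define the target distribution and its norms by
\[
dQ_n=W_n\,d\PX,\qquad \|h\|_{r,W_n}=\Big(\int|h|^r\,dQ_n\Big)^{1/r}.
\]

There are $m=m_n\ge2$ candidate procedures $\delta_1,\dots,\delta_m$. The sample is split, independently of its values, into a training set of size $n_1$ and a test set of size $n_2=n-n_1$. Let $\fh{j}$ be the fit of $\delta_j$ on the training set, and put
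\[
e_j=\fh{j}-f,\qquad \ell_j=\|e_j\|_{2,W_n}.
\]
We assume $\ell_j<\infty$. The TCV selects a minimizer of
\[
TCV(j)=\sum_{i=n_1+1}^{n}W_n(\bm X_i)\{Y_i-\fh{j}(\bm X_i)\}^2 .
\]
More generally, a \emph{validation rule} is any choice of an index, possibly randomized, that is based on the fitted functions and the test set. It may use $\PX$, $W_n$ and all the constants and rates in our conditions.

\section{The Role of the Weight in Selection Consistency}\label{sec:weight}

Section~\ref{sec:quant} introduces the quantity that will replace $S_{W_n}$. Section~\ref{sec:fail} shows that the TCV itself must be changed to take full advantage of it.

\subsection{Quantiles under the target distribution}\label{sec:quant}

If an estimation error has a moment of order higher than two, a set of very small $Q_n$-probability contributes little to its loss, however large the weight is there. This suggests the upper quantile function
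\[
w_n(u)=\inf\{t\ge0: Q_n(W_n>t)\le u\},\qquad 0<u<1 .
\]
It is finite and nonincreasing, and $Q_n(W_n>w_n(u))\le u$. Under $Q_n$, the weight has the law of $w_n(U)$ with $U$ uniform on $(0,1)$. Since $Q_n(W_n\le t)\le t$,
\begin{equation}\label{eq:wbounds}
1-u\le w_n(u)\le S_{W_n}.
\end{equation}

\subsection{An example in which the TCV fails}\label{sec:fail}

Let $X\sim U(0,1)$ and $W_n(x)=C_n\max(x,1/n)^{-3/4}$, where $C_n\in[1/4,1]$ is the normalizing constant. Then $S_{W_n}\asymp n^{3/4}$. On the other hand, $Q_n(X<x)\le4x^{1/4}$, so $w_n(u)\le(4/u)^3$ for all $n$.

Take $f=0$, independent $N(0,1)$ errors, $n_2=\lfloor n/2\rfloor$, and the two constant fits $\fh{1}=q_n$ and $\fh{2}=2q_n$. Given the test predictors, the TCV selects the better fit with probability
\[
\Phi\Bigg(\frac{3q_n\sum_iW_n(X_i)}{2\{\sum_iW_n(X_i)^2\}^{1/2}}\Bigg).
\]
We have $\sum_iW_n(X_i)=O_p(n)$, and $\min_iX_i=O_p(1/n)$ gives $1/\max_iW_n(X_i)=O_p(n^{-3/4})$. The argument of $\Phi$ is therefore $O_p(n^{1/4}q_n)$. If $q_n=o(n^{-1/4})$, the probability of correct selection tends to $1/2$.

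Here \eqref{eq:old} asks for $q_n\gg n^{-1/8}$. The rule below is consistent as soon as $q_n\gg n^{-1/2}$, which is the requirement for an unweighted loss.

\section{Method and Main Result}\label{sec:main}

We define the rule in Section~\ref{sec:rule} and state the main theorem in Section~\ref{sec:thm}. Examples follow in Section~\ref{sec:ex}. Section~\ref{sec:finite} gives the finite-sample theory, Section~\ref{sec:orig} returns to the original TCV, and Section~\ref{sec:multi} covers multiple splittings.

\subsection{Capped targeted cross-validation}\label{sec:rule}

Fix any constant $\lambda>0$. A rough value of the noise standard deviation is natural, but the choice does not affect consistency. Let $B=2\lceil\log_2m\rceil-1$, and take disjoint blocks $I_1,\dots,I_B$ of the test set, each of size $k=\lfloor n_2/B\rfloor$. (If $n_2<B$, select arbitrarily.) For candidates $j,l$ and block $b$, define the cap
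\begin{equation}\label{eq:cap}
\tau_b(j,l)=\min\Big\{t\ge0:\sum_{i\in I_b:\,W_n(\bm X_i)>t}\{\fh{j}(\bm X_i)-\fh{l}(\bm X_i)\}^2\le\lambda^2\Big\}
\end{equation}
and the capped difference of prediction errors
\[
T_b(j,l)=\frac1k\sum_{i\in I_b}\{W_n(\bm X_i)\wedge\tau_b(j,l)\}
\Big[\{Y_i-\fh{j}(\bm X_i)\}^2-\{Y_i-\fh{l}(\bm X_i)\}^2\Big].
\]
Let $D(j,l)$ be the median of $T_1(j,l),\dots,T_B(j,l)$. The \emph{capped TCV} selects
\[
\hat j\in\arg\min_{j}\max_{l}D(j,l).
\]

The cap is found by sorting the block by weight, and it does not use the test responses. It lowers the largest weights for as long as the affected observations, taken together, cannot separate the two fits in noise of size $\lambda$. The selection is unchanged if $W_n$ is multiplied by a positive constant.

\subsection{The main theorem}\label{sec:thm}

Let $0<c_n\le1$, $M_n\ge1$ and $q_n>0$ be deterministic sequences. Fix $r\in(2,4]$ and put $s=r/(r-2)$.

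\begin{definition}[Best candidate and $W_n$-consistency]\label{def:best}
The candidate $\delta_{g_n}$ is $(W_n,c_n)$-best if
$P\{\min_{j\ne g_n}\ell_j\ge(1+c_n)\ell_{g_n}\}\to1$.
A rule is $W_n$-consistent if it selects $g_n$ with probability tending to one.
\end{definition}

\begin{condition}[Noise]\label{c1}
$E(\varepsilon_i^2\mid\bm X_i)\le\sig^2$ almost surely, for a constant $\sig>0$.
\end{condition}

\begin{condition}[Moment ratio]\label{c2}
$\max_j\|e_j\|_{r,W_n}/\ell_j=O_p(M_n)$, where $0/0=1$.
\end{condition}

\begin{condition}[Losses of the inferior candidates]\label{c3}
$q_n/\min_{j\ne g_n}\ell_j=O_p(1)$.
\end{condition}

For bounded $m$ and $r=4$, these are the assumptions of ZDY, imposed only at the training size actually used. Their proof also takes $c_n$ bounded, so the normalizations $c_n\le1$ and $M_n\ge1$ affect only constants.

Fix the sequences $\PX$, $W_n$, $m_n$, $n_2$, $c_n$, $M_n$, $q_n$ and the constants $r$, $\sig$. Let $\mathcal C$ be the class of all sequences of regression functions, error distributions, candidate lists and indices $g_n$ for which $\delta_{g_n}$ is $(W_n,c_n)$-best and Conditions~\ref{c1}--\ref{c3} hold. For $0<\kappa\le1/2$, put $\eta_n=\kappa/M_n^{2s}$ and $p_n=\eta_nc_n^s$, and define
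\[
S_n(\kappa)=w_n(p_n),\qquad
V_n(\kappa)=\Big\{\frac1{\eta_n}\int_0^{\eta_n}w_n(u\vee p_n)^s\,du\Big\}^{1/s}.
\]

\begin{theorem}[Exact conditions for $W_n$-consistency]\label{thm:main}
Consider the requirements
\begin{description}
\item[(i)] $n_2c_n^s\big/\{S_n(\kappa)M_n^{2s}\log m\}\to\infty$,
\item[(ii)] $n_2c_n^2q_n^2\big/\{V_n(\kappa)\log m\}\to\infty$.
\end{description}
\begin{enumerate}
\item[(a)] If (i) and (ii) hold for every fixed $\kappa\in(0,1/2]$, the capped TCV is $W_n$-consistent for every member of $\mathcal C$.
\item[(b)] Suppose that $\PX$ has no atoms and that (i) or (ii) fails for some $\kappa$. Then for every validation rule $\tilde j$ there is a member of $\mathcal C$, with $N(0,\sig^2)$ errors, for which
$\liminf_nP(\tilde j=g_n)\le0.7$.
If $\liminf_n n_2/n>0$, the same holds for every rule that may use all $n$ observations and full knowledge of the candidate procedures.
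\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a nonatomic design, the theorem says that the capped TCV is consistent on $\mathcal C$ whenever any validation rule is. The candidates constructed for part (b) do not depend on the training data. The converse therefore remains true if, as in ZDY, the assumptions are required over a whole range of training sizes.

To compare with \eqref{eq:old}, take $r=4$, so that $s=2$. By \eqref{eq:wbounds},
\[
1/2\le V_n(\kappa)\le S_n(\kappa)\le S_{W_n}.
\]
Thus, for bounded $m$, \eqref{eq:old} implies (i) and (ii). The two occurrences of $S_{W_n}$ are replaced by different quantities because they have different sources. Requirement (i) makes the test set large enough to visit a region that can decide the ranking. Requirement (ii) makes the gap between the losses visible through the noise.

\subsection{Illustrative examples}\label{sec:ex}

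We take $r=4$ and a nonatomic design in these examples.

\begin{description}
\item[Example 1. (A fixed weight)] Let $\PX$ and $W_n$ be fixed, with $M_n$ and $1/c_n$ bounded. Then (i) and (ii) reduce to
$n_2\min(1,q_n^2)/\log m\to\infty$,
exactly as for the unweighted loss. The weight need not have any moment beyond the first.

\item[Example 2. (A singular weight)] Let $X\sim U(0,1)$ and $W_n(x)=(1-a)x^{-a}$, where $0<a<1$. Then $w_n(u)=(1-a)u^{-\gamma}$ with $\gamma=a/(1-a)$. Integration shows that consistency on $\mathcal C$ is possible if and only if
\[
\frac{n_2}{\log m}\gg\Big(\frac{M_n^4}{c_n^2}\Big)^{1+\gamma}
+\frac{M_n^{4\gamma}}{c_n^2q_n^2}\times
\begin{cases}
1,&a<1/3,\\
\{\log(e/c_n)\}^{1/2},&a=1/3,\\
c_n^{1-2\gamma},&a>1/3.
\end{cases}
\]
The transition occurs where the third moment of the weight under $\PX$ becomes infinite. Here $S_{W_n}=\infty$, so \eqref{eq:old} does not apply.

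\item[Example 3. (A kernel weight in growing dimension)] Let $\bm X\sim N(0,I_d)$ and $W_n(\bm x)=2^{d/2}\exp(-\|\bm x\|^2/2)$. Under $Q_n$, $\|\bm X\|^2/2$ is distributed as $\chi^2_d/4$. Hence $\log w_n(u)=d(2\log2-1)/4+O(\sqrt d)$ for fixed $u$. Let $m,c_n,M_n,q_n$ be constant, $n_2\asymp n$ and $d=\lfloor b\log n\rfloor$. Then \eqref{eq:old} requires $b<2/\log2\approx2.89$. The capped TCV is consistent for $b<4/(2\log2-1)\approx10.35$, and above this value no rule is consistent on $\mathcal C$.
\end{description}

\subsection{A finite-sample result without a moment ratio}\label{sec:finite}

For a function $H\ge0$ with $\|H\|_{2,W_n}<\infty$, define
\[
R_n(H)=\inf_{0\le G\le W_n}\Bigg[\int(W_n-G)H^2\,d\PX
+\Big\{\frac{\log m}{n_2}\int G^2H^2(\lambda^2\vee H^2)\,d\PX\Big\}^{1/2}\Bigg],
\]
where $G$ ranges over measurable functions. The two terms bound the bias and the random error of validating with the smaller weight $G$. A program of this form appears in \cite{mzjw}, where it is solved to construct an estimator for bounded rewards. Here it cannot be solved from the data, because $H$ stands for the unknown estimation errors and $\PX$ is unknown.

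\begin{theorem}[Oracle inequality and matching lower bound]\label{thm:finite}
Let $n_2\ge B$.
\begin{enumerate}
\item[(a)] Assume only Condition~\ref{c1}. Let $g$ minimize $\ell_j$, let $0<\alpha<1$, and put
\begin{equation}\label{eq:rho}
\rho_j=72\alpha^{-1}(1+\sig/\lambda)\,R_n(|e_j|+|e_g|).
\end{equation}
Given the training set, with probability at least $1-\alpha$,
\[
\ell_{\hat j}^2-\ell_g^2\le\rho_{\hat j}+\max_j\{\rho_j-(\ell_j^2-\ell_g^2)\}.
\]
If $\max_j|e_j|\le H$, the right side is at most $576\alpha^{-1}(1+\sig/\lambda)R_n(H)$.
\item[(b)] Let $\PX$ have no atoms, and let $H\ge0$ satisfy $\|H\|_{2,W_n}<\infty$. There are fixed functions $\fh{1},\dots,\fh{m}$ with the following property. For every validation rule $\tilde j$, there is an $f$ with $\max_j|e_j|\le H$ such that, under $N(0,\lambda^2)$ errors,
\[
P\Big\{\ell_{\tilde j}^2-\min_j\ell_j^2\ge R_n(H)/16\Big\}\ge1/4 .
\]
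\end{enumerate}
\end{theorem}

With $\lambda=\sig$, the minimax excess loss of selection is thus $R_n(H)$ up to universal constants, in the sense of these probability bounds. One rule attains it for all weights and envelopes at once. The proof is in Appendix~\ref{app:finite}.

\subsection{The original TCV with a growing list}\label{sec:orig}

The next result answers the question of ZDY for their own rule. For bounded $m$, its first assertion is their theorem.

\begin{theorem}[Growing lists for the TCV]\label{thm:orig}
Let $r=4$ and $\Gamma_n=\min(m,M_n^2\sqrt m)$. The TCV is $W_n$-consistent for every member of $\mathcal C$ if
\begin{equation}\label{eq:orig}
\frac{n_2c_n^2}{S_{W_n}M_n^4\log m}\to\infty
\quad\text{and}\quad
\frac{n_2c_n^2q_n^2}{S_{W_n}\Gamma_n}\to\infty .
\end{equation}
Both requirements are necessary for this conclusion if $W_n$ is proportional to the indicator of a region, $\PX$ has no atoms and $q_n\le1$.
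\end{theorem}

The proof is in Appendix~\ref{app:orig}. In the setting of the last assertion, let $M_n$ be bounded and put $N_n=n_2c_n^2q_n^2/S_{W_n}$. The TCV is consistent on $\mathcal C$ exactly when $m=o(N_n^2)$, and the capped TCV exactly when $\log m=o(N_n)$. This gain comes from the medians. The gain in Section~\ref{sec:fail}, where $B=1$, comes from the cap.

\subsection{Multiple data splittings}\label{sec:multi}

As with the TCV, one can repeat the selection over several splittings and let them vote.

\begin{corollary}[Voting]\label{cor:vote}
Take any deterministic number of splittings with test size $n_2$, chosen independently of the data. Under the assumptions of Theorem~\ref{thm:main}(a), selecting the candidate chosen most often by the capped TCV is $W_n$-consistent.
\end{corollary}

If $n_2\asymp n$, Theorem~\ref{thm:main}(b) shows that no way of combining splittings can weaken (i) or (ii).

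\section{Concluding Remarks}\label{sec:end}

We have found the test size needed to identify the best regression procedure under a weighted $L_2$ loss. It depends on the weight through $S_n(\kappa)$ and $V_n(\kappa)$, and on the list through $\log m$. The capped TCV attains it without knowing the quantities in the conditions.

The necessity results concern the class $\mathcal C$, and a particular list of candidates may be easier to rank. When $n_2=o(n)$, they cover validation rules only. We do not determine how much can be gained in that regime by reusing the training data. We have also treated the weight as given, and the effect of estimating it remains to be studied.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

In the proofs we drop the subscript $n$ where convenient and write $\|\cdot\|_r$ for $\|\cdot\|_{r,W_n}$.

\subsection{Two lemmas on the capped comparisons}

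Both lemmas are conditional on the training set and assume Condition~\ref{c1} and $n_2\ge B$.

\begin{lemma}\label{lem:cap}
For all $j,l,b$,
\[
E\big|T_b(j,l)-(\ell_j^2-\ell_l^2)\big|\le9(1+\sig/\lambda)\,R_n(|e_j|+|e_l|).
\]
\end{lemma}

\begin{proof}
Dividing the responses, $f$ and the fits by $\lambda$ reduces the claim to $\lambda=1$. Put $h=e_j-e_l$, $z=e_j^2-e_l^2$ and $H=|e_j|+|e_l|$. Then $|h|\le H$ and $|z|\le|h|H$. Fix $0\le G\le W$ and let
\[
\Psi=\int(W-G)H^2\,d\PX+\Big\{\frac1k\int G^2H^2(1\vee H^2)\,d\PX\Big\}^{1/2}.
\]
A subscript $i$ denotes evaluation at $\bm X_i$, sums run over $I_b$, and $\tau=\tau_b(j,l)$. Define
\[
A_1=\sum(W_i-G_i)H_i^2,\qquad A_2=\Big(\sum G_i^2H_i^2\Big)^{1/2}.
\]
Jensen's inequality gives $E(A_1+A_2)\le k\Psi$. Writing $W_i=(W_i-G_i)+G_i$ and applying the Cauchy--Schwarz inequality, we obtain, for every $I\subset I_b$,
\begin{equation}\label{eq:key}
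\sum_{i\in I}W_i|h_i|H_i\le A_1+A_2\Big(\sum_{i\in I}h_i^2\Big)^{1/2}.
\end{equation}
We bound the three terms of
\begin{equation}\label{eq:dec}
kT_b(j,l)=\sum W_iz_i-\sum(W_i-\tau)_+z_i-2\sum(W_i\wedge\tau)h_i\varepsilon_i .
\end{equation}

The first term has mean $k(\ell_j^2-\ell_l^2)$. Bound the centered part with weight $W-G$ in $L_1$, and the centered part with weight $G$ in $L_2$. Since $|z|\le H^2$, the mean absolute deviation of this term is at most $2k\Psi$.

For the second term, take $I=\{i:W_i>\tau\}$. By \eqref{eq:cap}, $\sum_{i\in I}h_i^2\le1$. So \eqref{eq:key} bounds its absolute value by $A_1+A_2$.

For the third term, we first show that $\tau\le A_1+A_2$. If $\tau>0$, take $I=\{i:W_i\ge\tau\}$ and $y=\sum_{i\in I}h_i^2$. The minimality of $\tau$ gives $y>1$. By \eqref{eq:key}, $\tau y\le A_1+A_2\sqrt y$, which proves the claim. Next,
$W_i\wedge\tau\le G_i+\{\tau(W_i-G_i)\}^{1/2}$. Therefore
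\[
\Big\{\sum(W_i\wedge\tau)^2h_i^2\Big\}^{1/2}\le A_2+\sqrt{\tau A_1}
\le A_2+\sqrt{A_1(A_1+A_2)}\le\tfrac32(A_1+A_2).
\]
Given the test predictors, $\tau$ is fixed and the errors are independent and centered. The third term thus has conditional mean absolute value at most $3\sig(A_1+A_2)$.

Combining the three bounds gives $E|T_b(j,l)-(\ell_j^2-\ell_l^2)|\le3(1+\sig)\Psi$. Finally, $B\le3\log_2m$, so $1/k\le2B/n_2\le9(\log m)/n_2$. Take the infimum over $G$.
\end{proof}

\begin{lemma}\label{lem:median}
Let $g$ be any index, let $0<\alpha<1$, and define $\rho_j$ by \eqref{eq:rho}. With probability at least $1-\alpha$,
\[
|D(j,g)-(\ell_j^2-\ell_g^2)|\le\rho_j\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Put $a=\lceil\log_2m\rceil$, so that $B=2a-1$. By Lemma~\ref{lem:cap} and Markov's inequality, each $T_b(j,g)$ is farther than $\rho_j$ from $\ell_j^2-\ell_g^2$ with probability at most $\alpha/8$. For the median to be that far, at least $a$ of the independent blocks must be. This has probability at most $2^B(\alpha/8)^a\le(\alpha/2)^a$. Sum over the $m\le2^a$ values of $j$.
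\end{proof}

\subsection{Sufficiency}

Fix $\alpha\in(0,1)$. There is a constant $K\ge1$ such that, for large $n$, the following hold together with probability at least $1-\alpha$:
\begin{equation}\label{eq:event}
\|e_j\|_r\le KM\ell_j\ \text{ for all }j,\qquad
\ell_j\ge\max\{(1+c)\ell_g,\ q/K\}\ \text{ for all }j\ne g .
\end{equation}
Condition on such a training set. Since $c\le1$,
\begin{equation}\label{eq:gap}
\ell_j^2-\ell_g^2\ge\{1-(1+c)^{-2}\}\ell_j^2\ge\tfrac34c\,\ell_j^2,\qquad j\ne g .
\end{equation}

Fix $\kappa$ and write $S=S_n(\kappa)$ and $V=V_n(\kappa)$. For $j\ne g$, put $H=|e_j|+|e_g|$ and $L=2KM\ell_j$. Then
\[
\|H\|_2\le2\ell_j,\qquad \|H\|_r\le L,\qquad L^2p^{1/s}=4K^2\kappa^{1/s}c\,\ell_j^2 .
\]
In the definition of $R_n(H)$, take $G=W\ind(W\le S,\ H\le Lp^{-1/r})$. The excluded set has $Q$-probability at most $2p$. Since $1/s+2/r=1$, H\"older's inequality gives
\[
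\int(W-G)H^2\,d\PX\le2L^2p^{1/s}.
\]
Since $r\le4$,
\[
\int G^2H^4\,d\PX\le S(Lp^{-1/r})^{4-r}L^r=(S/p)(L^2p^{1/s})^2 .
\]
For the remaining integral, split according to whether $W\le w(\eta)$. We have $w(\eta)\le V$. Also, $w(u)>w(\eta)$ implies $u<\eta$, so
\[
\int(W\wedge S)^s\ind\{W>w(\eta)\}\,dQ\le\int_0^\eta w(u\vee p)^s\,du=\eta V^s .
\]
H\"older's inequality now yields
\[
\int G^2H^2\,d\PX\le\int(W\wedge S)H^2\,dQ\le V\|H\|_2^2+\eta^{1/s}VL^2\le8K^2V\ell_j^2 .
\]
Using $\lambda^2\vee H^2\le\lambda^2+H^2$ and $\ell_j\ge q/K$, we conclude that
\[
\frac{R_n(H)}{c\,\ell_j^2}\le
4K^2\kappa^{1/s}\Big\{2+\Big(\frac{S\log m}{n_2p}\Big)^{1/2}\Big\}
+3\lambda K^2\Big(\frac{V\log m}{n_2c^2q^2}\Big)^{1/2}.
\]
The right side is deterministic and does not depend on $j$. By (i) and (ii), it tends to $8K^2\kappa^{1/s}$. If $\kappa$ is small enough in terms of $\alpha$, $K$, $s$ and $\sig/\lambda$, then $\rho_j\le c\,\ell_j^2/2$ for all $j\ne g$ and all large $n$.

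Requirement (i) and $S\ge1/2$ give $n_2\ge B$ for large $n$. By Lemma~\ref{lem:median} and \eqref{eq:gap}, with conditional probability at least $1-\alpha$ we have $D(j,g)>0$ for all $j\ne g$. Since $D$ is antisymmetric, $\max_lD(g,l)=0$ on this event, whereas $\max_lD(j,l)>0$ for $j\ne g$. Thus $\hat j=g$. We have shown that $\limsup_nP(\hat j\ne g)\le2\alpha$ for every $\alpha$, which proves part (a).

\subsection{Necessity}

We use two standard facts about nonatomic measures. First, on a nonatomic probability space, a nonnegative random variable equals its upper quantile function evaluated at some uniform random variable, almost surely \citep{ryff}. Second, for a finite nonatomic measure $\mu$, the space can be partitioned into any number of sets of equal measure. Indexing $2^m$ such sets by $\{-1,1\}^m$ and taking coordinates gives $\{-1,1\}$-valued functions $\xi_1,\dots,\xi_m$ with
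\begin{equation}\label{eq:signs}
\int\xi_j\xi_l\,d\mu=0,\qquad j\ne l .
\end{equation}
We also need a version of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $m\ge2$, and suppose that $\mathrm{KL}(P_\theta\|P_0)\le0.1\log m$ for $\theta=1,\dots,m$. Then every rule $\tilde j$ satisfies $m^{-1}\sum_\theta P_\theta(\tilde j=\theta)\le0.7$.
\end{lemma}

\begin{proof}
Include any randomization in the sample space. Apply the inequality $E_\theta\psi\le\mathrm{KL}(P_\theta\|P_0)+\log E_0e^\psi$ to $\psi=\ind(\tilde j=\theta)\log m$, and average over $\theta$. By concavity, the average of the last term is at most $\log(2-1/m)\le0.6\log m$.
\end{proof}

\paragraph{A family of members of $\mathcal C$.}
Since $Q$ is nonatomic, there is a function $U(\bm x)$, uniform under $Q$, with $W=w(U)$ $Q$-almost surely. Set $U=1$ where $W=0$. Fix constants $\kappa\in(0,1/2]$ and $\beta>0$. Put $\tilde q=\beta q$ and $\langle\psi\rangle=\eta^{-1}\int_0^\eta\psi(u)\,du$. Let $a\ge0$ and $0\le\varphi\le1$ be functions on $(0,\eta]$ with
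\begin{equation}\label{eq:aphi}
\langle a^{r/2}\rangle=1,\qquad\langle a\varphi\rangle=c .
\end{equation}
Choose the signs \eqref{eq:signs} for $d\mu=\ind(U\le\eta)a(U)\varphi(U)\,dQ$. Define the fits and $m$ possible regression functions by
\[
\fh{j}=\begin{cases}\tilde q\sqrt{a(U)/\eta}\;\xi_j,&U\le\eta,\\ d_0,&U>\eta,\end{cases}
\qquad
f_\theta=\begin{cases}\varphi(U)\fh{\theta},&U\le\eta,\\0,&U>\eta,\end{cases}
\]
where $d_0\ge0$ is a constant function. When $f=f_\theta$, orthogonality gives
\[
\ell_j^2=\tilde q^2\langle a(1+\varphi^2)\rangle+(1-\eta)d_0^2-2c\tilde q^2\ind(j=\theta).
\]
By Jensen's inequality and \eqref{eq:aphi}, $\langle a(1+\varphi^2)\rangle\le1+c\le2(1+c)^2/(2+c)$. Hence $d_0$ can be chosen so that
\[
\ell_j^2=\frac{2(1+c)^2}{2+c}\,\tilde q^2\quad(j\ne\theta),
\qquad\text{and then}\qquad
\ell_\theta^2=\frac{2}{2+c}\,\tilde q^2 .
\]
Since $\eta\le1/2$, we have $d_0\le3\tilde q$. Thus $\ell_j=(1+c)\ell_\theta\ge\tilde q$ for $j\ne\theta$, and $\ell_\theta^2\ge2\tilde q^2/3$. Moreover, for all $j$,
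\[
\|e_j\|_r\le2\tilde q\,\eta^{1/r-1/2}+3\tilde q\le(2\kappa^{-1/(2s)}+3)M\tilde q .
\]
With independent $N(0,\sig^2)$ errors, every sequence $\theta_n$ therefore gives a member of $\mathcal C$ with $g_n=\theta_n$. Let $P_\theta$ be the law of the test set under $f_\theta$.

\paragraph{When (i) fails.}
There are $\kappa_0$, $C$ and a subsequence on which the ratio in (i) is at most $C$. Since $S_n(\kappa)$ is nonincreasing in $\kappa$, we can fix $\kappa\le\kappa_0$ so small that $n_2p/w(p)\le\kappa C\log m\le0.1\log m$ on this subsequence. Take $\beta=1$, $\varphi=1$ and $a(u)=c^{1-s}\ind(u\le p)$. Because $(s-1)r/2=s$ and $p/\eta=c^s$, \eqref{eq:aphi} holds.

All the $f_\theta$ have the same absolute value. They vanish outside $\{U\le p\}$, and
\[
\PX(U\le p)=\int_0^p\frac{du}{w(u)}\le\frac p{w(p)} .
\]
Let $P_0$ be the i.i.d.\ law with design $\PX$ under which $Y$ given $\bm X=\bm x$ is the equal mixture of $N(\pm|f_\theta(\bm x)|,\sig^2)$. For one observation, the likelihood ratio of $P_\theta$ to $P_0$ is at most $2$ on $\{U\le p\}$ and equals $1$ elsewhere. Hence $\mathrm{KL}(P_\theta\|P_0)\le n_2\PX(U\le p)\log2\le0.1\log m$.

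\paragraph{When (ii) fails.}
There are $\kappa$, $C$ and a subsequence on which $n_2c^2q^2\le CV\log m$, where $V=V_n(\kappa)$. Put $v(u)=w(u\vee p)$. Then $V^s=\langle v^s\rangle\ge c^sw(p)^s$, so $cv\le V$. Take
\[
a=(v/V)^{s-1},\qquad\varphi=cv/V .
\]
Again \eqref{eq:aphi} holds. Since $w\ge v$,
\[
\int f_\theta^2\,d\PX=\tilde q^2\langle a\varphi^2/w\rangle\le\tilde q^2(c/V)\langle a\varphi\rangle=c^2\tilde q^2/V .
\]
Let $P_0$ be the law under $f=0$. Then $\mathrm{KL}(P_\theta\|P_0)\le\beta^2C(\log m)/(2\sig^2)$, which is at most $0.1\log m$ for a small fixed $\beta$.

\paragraph{Conclusion.}
The fits do not depend on $\theta$. In either case, Lemma~\ref{lem:fano} gives, for each $n$ in the subsequence, an index $\theta_n$ with $P_{\theta_n}(\tilde j=\theta_n)\le0.7$. For the other $n$, take $\theta_n=1$. This proves the first claim in (b).

If $\liminf_nn_2/n>0$, the failing requirement still fails with $n$ in place of $n_2$. The same argument then applies to the law of the whole sample. The candidate procedures return fixed functions and carry no information about $\theta$. \qed

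\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\paragraph{Part (a).}
On the event of Lemma~\ref{lem:median}, the definition of $\hat j$ and antisymmetry give
\[
\ell_{\hat j}^2-\ell_g^2-\rho_{\hat j}\le D(\hat j,g)\le\max_lD(\hat j,l)\le\max_lD(g,l)
\le\max_l\{\rho_l-(\ell_l^2-\ell_g^2)\}.
\]
The last assertion follows because $R_n$ is monotone and $R_n(2H)\le4R_n(H)$.

\paragraph{Part (b).}
By rescaling, assume $\lambda=1$. We may assume $R_n(H)>0$. Put $\nu=n_2/\log m$. We first find a function $0\le\varphi\le1$ such that
\begin{equation}\label{eq:dual}
\nu\int\varphi^2(1\wedge H^2)\,d\PX\le1,\qquad J:=\int\varphi H^2\,dQ\ge R_n(H).
\end{equation}
If $\varphi=\ind(W>0)$ satisfies the first inequality, the second follows by taking $G=0$. Otherwise, by dominated convergence and continuity, there is a $t>0$ for which $\varphi=\min\{1,W(1\vee H^2)/t\}$ gives equality in the first. Put $G=t\varphi/(1\vee H^2)$. Then $G\le W$, with equality where $\varphi<1$, so $(W-G)\varphi=W-G$. Also,
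\[
\Big\{\frac1\nu\int G^2H^2(1\vee H^2)\,d\PX\Big\}^{1/2}=\frac t\nu=\int G\varphi H^2\,d\PX .
\]
The expression minimized in $R_n(H)$ therefore equals $J$ at this $G$. This proves \eqref{eq:dual}.

Choose the signs \eqref{eq:signs} for $d\mu=\varphi H^2\,dQ$, and let $\fh{j}=H\xi_j/2$. We randomize $f$ over a fine partition, a device also used by \cite{wad}. Partition the space into cells $C_1,\dots,C_N$ of $\PX$-probability $1/N$. Draw $\theta$ uniformly from $\{1,\dots,m\}$ and $\omega_1,\dots,\omega_N$ uniformly from $(0,1)$, all independently. For $\bm x\in C_l$, let $\zeta(\bm x)=\xi_\theta(\bm x)$ if $\omega_l\le1/2+\varphi(\bm x)/8$, and $\zeta(\bm x)=-\xi_\theta(\bm x)$ otherwise. Put $f=H\zeta/2$. Then $|e_j|\le H$ for all $j$.

Given $\theta$, we have $E\zeta=\varphi\xi_\theta/4$. Hence, for $j\ne\theta$,
\[
\ell_j^2-\ell_\theta^2=\frac12\int H^2(\xi_\theta-\xi_j)\zeta\,dQ
\]
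has mean $J/8$. Its variance is at most $\sum_l(\int_{C_l}H^2\,dQ)^2$, which tends to zero as $N\to\infty$ because $WH^2$ is $\PX$-integrable. So, with probability tending to one as $N\to\infty$, every $j\ne\theta$ has excess loss at least $J/16$.

The test predictors fall in distinct cells with probability at least $1-n_2^2/N$. In that case, given $\theta$ and the predictors, the signs $\zeta(\bm X_i)$ are independent. Given $\theta$, the law of the test set is therefore within $n_2^2/N$ in total variation of the i.i.d.\ law $P_\theta$ with conditional density
\[
\Big\{1+\tfrac14\varphi(\bm x)\xi_\theta(\bm x)\tanh\big(H(\bm x)y/2\big)\Big\}\,p_0(y\mid\bm x).
\]
Here $p_0$ is the equal mixture of $N(\pm H(\bm x)/2,1)$; let $P_0$ be the corresponding i.i.d.\ law. Under $p_0$,
\[
E\{\tanh^2(HY/2)\mid\bm X\}\le\min\{1,(H^2/4)(1+H^2/4)\}\le1\wedge H^2 .
\]
Bounding the divergence of each observation by its $\chi^2$-divergence and using \eqref{eq:dual}, we get $\mathrm{KL}(P_\theta\|P_0)\le(\log m)/16$.

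By Lemma~\ref{lem:fano}, $P(\tilde j\ne\theta)\ge0.3-n_2^2/N$. For large $N$, the excess loss of $\tilde j$ is thus at least $R_n(H)/16$ with probability greater than $1/4$. Some realization of $f$ has the same property. \qed

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

In this appendix, $S=S_{W_n}$.

\paragraph{Sufficiency.}
Condition on a training set satisfying \eqref{eq:event}. Let $u_j=e_j/\ell_j$, with $u_g=0$ if $\ell_g=0$. With sums over the test set, put
\[
F_j=\frac1{n_2}\sum W(\bm X_i)u_j(\bm X_i)^2,\qquad
Z_j=\frac1{n_2}\sum W(\bm X_i)u_j(\bm X_i)\varepsilon_i .
\]
Up to a term common to all candidates, $TCV(j)/n_2$ equals $\ell_j^2F_j-2\ell_jZ_j$.

The variables $Wu_j^2$ are nonnegative and have second moment at most $SK^4M^4$. For $j\ne g$, they have mean one. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and Chebyshev's inequality give
\begin{align*}
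P\Big(\min_{j\ne g}F_j\le1-c/4\Big)&\le m\exp\{-n_2c^2/(32SK^4M^4)\},\\
P(F_g\ge1+c/4)&\le16SK^4M^4/(n_2c^2).
\end{align*}
Both bounds tend to zero by \eqref{eq:orig}.

Write $|\cdot|_2$ and $|\cdot|_4$ for the usual norms on $\mathbb R^m$, and let $Z=(Z_1,\dots,Z_m)$. Directly, $E|Z|_2^2\le\sig^2Sm/n_2$. Nemirovski's inequality \citep{dgvw} states that independent centered random vectors satisfy $E|\sum_i\bm v_i|_4^2\le3\sum_iE|\bm v_i|_4^2$. It yields
\[
E|Z|_4^2\le\frac{3\sig^2S}{n_2}\int\Big(\sum_ju_j^4\Big)^{1/2}dQ\le\frac{3\sig^2SK^2M^2\sqrt m}{n_2}.
\]
Hence $E\max_jZ_j^2\le3\sig^2K^2S\Gamma_n/n_2=o(c^2q^2)$. By \eqref{eq:gap}, with conditional probability tending to one uniformly over these training sets, every $j\ne g$ satisfies
\[
\frac{TCV(j)-TCV(g)}{n_2}\ge\frac c4\ell_j^2-4\ell_j\max_l|Z_l|>0 .
\]
Since \eqref{eq:event} has probability at least $1-\alpha$ with $\alpha$ arbitrary, the TCV is consistent.

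\paragraph{Necessity.}
Let $W=S\ind_A$, so that $w\equiv S$ and $\PX(A)=1/S$. The first requirement in \eqref{eq:orig} is then (i), which is necessary by Theorem~\ref{thm:main}(b). Suppose that it holds and the second fails. Put $\nu=n_2/S$, which tends to infinity, and $\gamma=\min(\Gamma_n,\nu)$. Since $cq\le1$, there is a constant $C$ such that $\nu c^2q^2\le C\gamma$ on a subsequence.

Take $f=0$. Let the errors be independent of the predictors, equal to $\pm\sig\sqrt\nu$ with probability $1/(2\nu)$ each, and zero otherwise. Partition $A$ into sets $A_1,\dots,A_m$ of $Q$-probability $1/m$. Let $\tilde q=\beta q$, where $\beta>0$ is a constant with $\beta(4\sqrt C+1)<2\sig$. Put $\fh{1}=-\tilde q$. For $j\ge2$, let $\fh{j}$ equal $\tilde q\sqrt\gamma$ on $A_j$ and $d_0\ge0$ elsewhere, where
\[
d_0^2=\tilde q^2\,\frac{(1+c)^2-\gamma/m}{1-1/m}\in[0,8\tilde q^2].
\]
Then $\ell_j=(1+c)\ell_1$ and $\|e_j\|_4^4\le(\gamma^2/m+64)\tilde q^4\le65M^4\tilde q^4$. This defines a member of $\mathcal C$ with $g_n=1$.

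For a test index $i$ and a candidate $j\ge2$, let $E_{ij}$ be the event that the following three statements hold.
\begin{enumerate}
\item $\bm X_i\in A_j$ and $\varepsilon_i>0$.
\item No other test point in $A$ has a nonzero error.
\item The sum of $(\fh{j})^2-(\fh{1})^2$ over the other test points in $A$ is at most $4\nu c\tilde q^2$.
\end{enumerate}
The first has probability $1/(2mn_2)$ and is independent of the other two. The second has probability $(1-1/n_2)^{n_2-1}\ge e^{-1}$. The sum in the third has mean at most $3\nu c\tilde q^2$ and variance at most $66\nu M^4\tilde q^4$. So the third fails with probability at most $66M^4/(\nu c^2)\to0$. The events $E_{ij}$ are disjoint, and their union has probability at least
\[
\frac{m-1}{2m}\{e^{-1}-o(1)\}\ge\frac1{4e}-o(1).
\]
On $E_{ij}$, along the subsequence,
\begin{align*}
\{TCV(j)-TCV(1)\}/S&\le4\nu c\tilde q^2+\gamma\tilde q^2-2\sig\tilde q\sqrt{\nu\gamma}\\
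&\le\tilde q\sqrt{\nu\gamma}\,(4\beta\sqrt C+\beta-2\sig)<0 .
\end{align*}
Thus the TCV is not consistent. \qed

\section{Proof of Corollary~\ref{cor:vote}}

We follow the voting argument of \cite{yang} and ZDY. The fraction of splittings that do not select $g_n$ has expectation $P(\hat j\ne g_n)$, which tends to zero. By Markov's inequality, this fraction is below $1/2$ with probability tending to one. \qed

\end{document}
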